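\documentclass[10pt]{iopart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pf}{\par\noindent{\it Proof.}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}
\title[Loss of locality in fully asymmetric spin glasses]
{Loss of locality in the stationary state of fully asymmetric Ising spin glasses with large finite connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stationary distribution of parallel Ising dynamics on fully asymmetric random graphs, with unbiased $\pm1$ bonds and no external field. The in-degree distribution is arbitrary on the odd integers in $[K,K^2]$, where $K$ is large but finite. The magnetization and the autocorrelation of this model show no transition. We prove that the stationary distribution has one. At high temperature it is quasilocal, and its entropy is given by a formula on the infinite tree. At sufficiently low positive temperature, a typical spin can be recovered almost perfectly from all the others, but not from any bounded neighbourhood. The entropy then lies extensively below its tree value, and the relative entropy with respect to any sequence of Gibbs measures with uniformly summable interactions is extensive.
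\end{abstract}

\maketitle

\section{Introduction}

Ising spins that align stochastically to their neighbours on a directed random graph are a standard model of neural and gene regulation networks. If all links are reciprocated, parallel updating obeys detailed balance, and the stationary state is the Gibbs measure of Peretto's pseudo-Hamiltonian \cite{Peretto}, whose interactions have range two. If they are not, the stationary state is unknown, and one turns to dynamical methods. Derrida, Gardner and Zippelius \cite{DGZ} solved the dynamics of a diluted asymmetric network. Hatchett et al \cite{Hatchett} treated Poissonian graphs of any symmetry, and Mimura and Coolen \cite{MC} and Neri and Boll\'e \cite{NB} treated general degree distributions. Fully asymmetric graphs are the completely solvable case of these theories. With unbiased bonds, the magnetization and the two-time correlations vanish at every temperature, and there is no spin-glass phase \cite{Hatchett,MC}.

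These solutions describe boundedly many spins. They do not tell us whether the joint distribution of all the spins is the Gibbs measure of some effective local Hamiltonian. This question decides whether equilibrium methods, or maximum entropy fits like those used for neural data \cite{Schneidman}, can describe the steady state. For stochastic cellular automata on lattices the answer is positive at high noise \cite{LMS}. It has long been expected to be negative in general \cite[section 4.5.4]{EFS}. Non-Gibbsian invariant measures are known for automata in which some transitions are forbidden \cite{FT}, and a local process with continuous variables and a nonlocal effective Hamiltonian is discussed in \cite{Gopal}. For asymmetric networks, global properties such as attractor lengths have been studied within the annealed approximation \cite{BP}. We know of no earlier result on the Gibbsianness of their stationary state at low temperature.

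In this paper we show that the fully asymmetric model has a transition that its dynamical order parameters do not detect. We take unbiased $\pm1$ bonds, zero external field, and odd in-degrees between $K$ and $K^2$, with $K$ large but fixed. Our results concern the exact stationary distribution of the finite system, so $t\to\infty$ precedes $N\to\infty$. At high temperature this distribution is quasilocal. At sufficiently low temperature it behaves like an error correcting code whose redundancy cannot be used locally. It is then at extensive relative entropy from every quasilocal distribution. This occurs although all transition probabilities are positive and the local limit of the stationary state is unique and paramagnetic.

We first identify the local limit and state the results. We then treat high temperatures, by disagreement percolation \cite{vdB}. At low temperature we prove two opposing estimates. A balance of entropy shows that the whole configuration determines the previous one almost exactly. A variational argument shows that local inference cannot do the same. The second argument uses the recursion and the potential of multi-layer estimation \cite{Manoel,Gabrie}. The resulting gap between local and global inference resembles the one between iterative and optimal decoding \cite{MMU}, but here the code is generated by the dynamics itself.

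\section{Model definitions}

Let $p(k)$ be a distribution on the odd integers in $[K,K^2]$, with mean $c$. Each node $i\in\{1,\ldots,N\}$ independently draws $k_i$ from $p$, and then a uniformly random set $\partial i$ of $k_i$ other nodes. These are its inputs, and $i$ is an output of each of them. The bonds $J_{ij}=J_{ji}$ are independent and uniform on $\{-1,1\}$. All spins are updated in parallel, with transition probabilities
\begin{equation}
W[\sigma|\tau]=\prod_{i=1}^N\frac12\Big[1+\sigma_i f\Big(\sum_{j\in\partial i}J_{ij}\tau_j\Big)\Big],
\qquad f(x)=\tanh(bx).
\end{equation}
With $b=\beta/c$ this is the model of \cite{MC} at $\varepsilon=\eta=\theta=0$. For $0<b<\infty$ the chain has a unique stationary distribution $\pi_N$. We write $\tau=\sigma(-1)$ and $\sigma=\sigma(0)$ for consecutive configurations of the stationary chain.

Throughout, $o$ is a uniformly random node, and $B_R(i)$ is the ball of radius $R$ around $i$ when directions are ignored. The random set $S=S_\gamma$ contains each node independently with probability $\gamma$. We write $\sigma_{\setminus U}$ for the spins outside $U$. For a spin $x$ and data $Y$, let $\err(x|Y)=\E(x-\E[x|Y])^2$, and let $H(x|Y)$ be the conditional entropy in nats. In both quantities the disorder, $o$ and $S$ are known, and are averaged over at the end. Two conditionally independent copies of $x$ differ with probability $\err/2$, and
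\begin{equation}\label{eq:HE}
\err(x|Y)/2\le H(x|Y)\le\sqrt{\err(x|Y)}.
\end{equation}

Let $(x_\ell,x'_\ell)$ be independent pairs of unbiased signs with correlation $q$. Since $f$ is odd, its Fourier--Walsh expansion gives
\begin{equation}\label{eq:Gamma}
\Gamma(q):=\sum_kp(k)\,\E\Big[f\Big(\sum_{\ell\le k}x_\ell\Big)f\Big(\sum_{\ell\le k}x'_\ell\Big)\Big]=\sum_{n\ {\rm odd}}w_nq^n,
\end{equation}
with $w_n\ge0$ and $\sum_nw_n<1$. The equations of \cite{MC} reduce here to $m(t+1)=0$ and $C(t+1,t'+1)=\Gamma(C(t,t'))$ for $t\ne t'$. From an unbiased random start they give $m=0$ and $C(t,t')=\delta_{tt'}$ for every $b$.

\section{Local and global order parameters}

\subsection{The local limit}

The graph converges locally to a directed tree. In this tree a node has $k\sim p$ inputs and a Poisson$(c)$ number of outputs, and an output has in-degree $k$ with probability $kp(k)/c$.

Start the dynamics on the tree from independent unbiased spins. Then every spin stays unbiased. Consider the spins at time $-R-1$ that influence $B_R(o)$ at times $-1$ and $0$. No two of them have a common space-time ancestor, because that would join two nodes of $B_R(o)$ by a path longer than $2R$. They are therefore independent, however early the dynamics started. This defines a stationary \emph{tree process}.

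\begin{proposition}\label{prop:local}
Fix $b$ and $R$. Given the disorder, consider the law of $(\tau,\sigma)$ on $B_R(o)$. Its total variation distance from the law obtained by starting with independent unbiased spins at time $-R-1$ tends to zero in probability as $N\to\infty$.
\end{proposition}

The proof is in \ref{app:local}. It follows that errors and entropies computed within $B_R(o)$ converge to their values in the tree process.

\subsection{Quasilocality and entropy}

For a strictly positive distribution $\nu$ on $\{-1,1\}^N$, put
\begin{equation}
\delta_{i,R}(\nu)=\max\big|\nu(\sigma_i=1|\sigma_{\setminus i})-\nu(\sigma_i=1|\sigma'_{\setminus i})\big|,
\end{equation}
where the maximum is over $\sigma,\sigma'$ that agree on $B_R(i)\setminus i$. A sequence $\nu_N$, which may depend on the disorder in any way, is \emph{quasilocal} if
\begin{equation}
\lim_{R\to\infty}\limsup_{N\to\infty}\E\,\delta_{o,R}(\nu_N)=0 .
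\end{equation}
If $\nu\propto\exp(-\sum_X\Phi_X(\sigma_X))$, then $\delta_{i,R}\le\sum_{X\ni i,\,X\not\subset B_R(i)}\|\Phi_X\|_\infty$. The definition therefore covers interactions of any fixed range and any strength. It also covers uniformly summable interactions, meaning that these tail sums vanish as $R\to\infty$, uniformly in $i$ and $N$.

Revealing the spins in a random order gives the entropy per spin as
\begin{equation}\label{eq:chain}
s_N:=\frac1N\E H(\pi_N)=\int_0^1\!\rmd\gamma\;H(\sigma_o|\sigma_{\setminus(S_\gamma\cup o)}).
\end{equation}
Let $s_{\rm tree}$ be the same integral for the tree process. This is the percolative entropy of Austin and Podder \cite{AP}, who proved that it is exact for Gibbs measures with strong spatial mixing on regular tree-like graphs.

\subsection{The two regimes}

\begin{theorem}\label{thm:high}
If $b\le K^{-6}/10$, then $\pi_N$ is quasilocal, $s_N\to s_{\rm tree}$, and
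\[
\lim_{N\to\infty}\err(\sigma_o|\sigma_{\setminus o})=\lim_{R\to\infty}\lim_{N\to\infty}\err(\sigma_o|\sigma_{B_R(o)\setminus o}).
\]
\end{theorem}

Let $h(b)$ be the binary entropy of $1/(1+\rme^{2b})$. It tends to zero as $b\to\infty$.

\begin{theorem}\label{thm:low}
There are absolute constants $a>0$ and $K_0$ with the following property. For every $K\ge K_0$ and every $p$ on the odd integers in $[K,K^2]$, there are $\gamma_0>0$ and $b_0<\infty$ such that, for all $b_0\le b<\infty$:
\begin{enumerate}
\item[(i)] Spins are determined globally but not locally. For all $R$ and all $0\le\gamma\le\gamma_0$,
\begin{eqnarray*}
\limsup_{N\to\infty}\err(\sigma_o|\sigma_{\setminus(S_\gamma\cup o)})\le\rme^{-\sqrt K/5},\\
\lim_{N\to\infty}\err(\sigma_o|\sigma_{B_R(o)\setminus o})\ge a .
\end{eqnarray*}
\item[(ii)] The same is true of the previous state. For all $R$,
\[
\limsup_{N\to\infty}\err(\tau_o|\sigma)\le8\rme^ch(b),\qquad
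\lim_{N\to\infty}\err(\tau_o|\sigma_{B_R(o)})\ge a .
\]
\item[(iii)] The entropy obeys $\limsup_{N}s_N\le s_{\rm tree}-a\gamma_0/4$.
\item[(iv)] For every quasilocal sequence $\nu_N$, the relative entropy obeys
\[
\liminf_{N\to\infty}\frac1N\E D(\pi_N\|\nu_N)>0 .
\]
\end{enumerate}
\end{theorem}

Thus the difference between the local and the global error is an order parameter. It vanishes on an interval of high temperatures and is positive at low temperatures. The same holds for the entropy deficit.

\section{High temperature}

We prove Theorem \ref{thm:high}. Put $\rho=\tanh(bK^2)$, and split each update probability as
\begin{equation}
\frac12[1+\sigma_if]=\frac{1-\rho}2+\frac\rho2\Big[1+\frac{\sigma_if}\rho\Big].
\end{equation}
Mark the space-time site $(i,t)$ as open when the second term is used. Given all the spins, the marks are independent, and each is open with probability at most $2\rho$.

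Start the chain from the uniform distribution at time $-n$. Fix a set $U\not\ni o$. Take two independent copies of the chain, conditioned on values of $\sigma_U$ that agree on $U\cap B_R(o)$. Join $(i,t)$ and the sites $(j,t-1)$, $j\in\partial i$, by a hyperedge if $(i,t)$ is open in either copy. These hyperedges are dominated by independent ones of probability $4\rho$.

Suppose that the cluster of $(o,0)$ involves only nodes of $B_R(o)$. Exchanging its spins and marks between the copies preserves the joint weight, the conditioning and the cluster. Hence the two conditional probabilities of $\sigma_o=1$ differ by at most the probability that the cluster leaves $B_R(o)$.

To leave the ball, the cluster must contain a chain of $\ell=\lfloor R/2\rfloor$ distinct hyperedges. On the tree, the expected number of these chains is at most
\begin{equation}
[4\rho(1+c)K^2]^\ell\le(8bK^6)^\ell\le(4/5)^\ell .
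\end{equation}
The bound does not depend on $n$ or $U$, so it passes to $\pi_N$. Taking for $U$ all nodes but $o$ gives quasilocality. For general $U$, it shows that conditioning on $\sigma_U$ and on $\sigma_{U\cap B_R(o)}$ give the same result when $N\to\infty$ and then $R\to\infty$. Proposition \ref{prop:local} and (\ref{eq:chain}) give the other two claims. \done

\section{Low temperature}

\subsection{Global recovery of the previous state}

\begin{lemma}\label{lem:past}
For all $b>0$ and $0\le\gamma\le1/2$,
\[
\limsup_{N\to\infty}\err(\tau_o|\sigma_{\setminus S})\le8\rme^c(h(b)+\gamma).
\]
\end{lemma}

\pf First fix the disorder and $S$. Degrees are odd, so no local field vanishes, and $H(\sigma|\tau)\le Nh(b)$. Stationarity gives $H(\tau|\sigma)=H(\sigma|\tau)$.

Let $A$ be the set of nodes without outputs. Given $\tau_{\setminus A}$, the configuration $\sigma$ is independent of $\tau_A$. Therefore
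\[
H(\sigma_A|\sigma_{\setminus A})=H(\tau_A|\tau_{\setminus A})=H(\tau_A|\tau_{\setminus A},\sigma)\le H(\tau|\sigma)\le Nh(b).
\]
By the chain rule,
\begin{equation}\label{eq:sinks}
\sum_{i\in A\setminus S}H(\sigma_i|\sigma_{\setminus(S\cup i)})\le H(\sigma_{A\cup S}|\sigma_{\setminus(A\cup S)})\le Nh(b)+|S|\ln2 .
\end{equation}

Now fix $i\notin S$, and condition on the inputs and bonds of all other nodes, on the event $i\in A$. The other nodes evolve autonomously. The inputs and bonds of $i$ remain independent of their evolution.

Draw $(\tau,\sigma_i)$ and $(\tau',\sigma_i')$ independently given $\sigma_{\setminus(S\cup i)}$. Let $q$ be the overlap of $\tau$ and $\tau'$ on the nodes other than $i$. Averaging over the inputs and bonds of $i$ gives $\E[\sigma_i\sigma'_i|q]=\Gamma(q)+O(1/N)$. By (\ref{eq:Gamma}), $\Gamma(q)\le\max(q,0)$. Thus $\sigma_i\ne\sigma'_i$ with conditional probability at least $(1-q)/4-O(1/N)$.

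The mean of $1-q$ is the mean squared error per node in estimating $\tau$ from $\sigma_{\setminus(S\cup i)}$. Up to $O(1/N)$, it is at least the error $e_N$ per node in estimating $\tau$ from $\sigma_{\setminus S}$, for any inputs and bonds of $i$. By (\ref{eq:HE}), the disorder average of the left side of (\ref{eq:sinks}) is therefore at least $\E[|A\setminus S|\,e_N]/4-O(1)$. Finally, $|A\setminus S|/N\to\rme^{-c}(1-\gamma)$ in probability, and $\E e_N=\err(\tau_o|\sigma_{\setminus S})$. \done

The case $\gamma=0$ is the global bound in Theorem \ref{thm:low}(ii).

\subsection{Global recovery of erased spins}

Lemma \ref{lem:past} allows $O(\gamma N)$ errors in $\tau$, and these could all lie next to the erased nodes. We exclude this by showing that one wrong erased spin typically requires many errors in $\tau$. The construction is like that of frozen variables in constraint satisfaction \cite{ART}.

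Call a link $j\to i$ \emph{tight} if $\sum_{l\in\partial i\setminus j}J_{il}\tau_l=0$. Every link is $0$-rigid. For $n\ge1$, the link $j\to i$ is \emph{$n$-rigid} if $j$ has two other outputs $v$ such that $j\to v$ is tight and all other links into $v$ are $(n-1)$-rigid.

On the tree, the spins that enter this definition have no common ancestors, so they are independent and unbiased. Let $x_n$ be the probability that an input link is not $n$-rigid. A link into a node of in-degree $k$ is tight with probability at least $1/(2\sqrt k)$. If $x_{n-1}\le1/(2K^2)$, the number of suitable outputs $v$ is Poisson with mean at least
\[
\sum_kkp(k)\frac{(1-x_{n-1})^{k-1}}{2\sqrt k}\ge\frac{\sqrt K}4 .
\]
For large $K$, induction gives $x_n\le x:=(1+\sqrt K/4)\rme^{-\sqrt K/4}$ for all $n$. By Proposition \ref{prop:local}, all input links of $o$ are $n$-rigid with probability at least $1-K^2x-o(1)$.

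Draw $(\tau,\sigma)$ and $(\tau',\sigma')$ independently given $\sigma_{\setminus S}$, and let $\Delta=\{j:\tau_j\ne\tau'_j\}$. Let $F$ be the set of nodes whose spin opposes its local field in at least one copy. Given the disorder and $S$, a node lies in $F$ with probability at most $2\rme^{-2b}$. Outside $S\cup F$, the two local fields have the same sign. Hence, if $j\in\Delta$ and $j\to v$ is tight with $v\notin S\cup F$, then another input of $v$ lies in $\Delta$.

Call $i\in S$ \emph{good} if its input links are $n$-rigid and $B_{4n+2}(i)$ is a tree containing no node of $F$ and no other node of $S$. If $i$ is good and $\sigma_i\ne\sigma'_i$, then some input of $i$ lies in $\Delta$. Applying the last observation $n$ times gives $2^n$ nodes of $\Delta$ in $B_{2n+1}(i)$. These balls are disjoint for different good nodes. So at most $2^{-n}|\Delta|$ good nodes have $\sigma_i\ne\sigma'_i$.

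Let $C_n$ bound the mean size of a ball of radius $4n+2$. The expected number of nodes of $S$ that are not good is at most $N(\gamma K^2x+C_n\gamma^2+2C_n\rme^{-2b})+o(N)$. Lemma \ref{lem:past} bounds $\E|\Delta|$. Dividing by $\gamma N$, we obtain
\begin{eqnarray*}
\frac12\limsup_{N\to\infty}\err(\sigma_o|\sigma_{\setminus(S\cup o)})\\
\qquad\le2^{2-n}\rme^c\Big(1+\frac{h(b)}\gamma\Big)+K^2x+C_n\gamma+\frac{2C_n\rme^{-2b}}\gamma .
\end{eqnarray*}
Choose $n$ large, then $\gamma=\gamma_0$ small, and then $b_0\ge1$ large. For $b\ge b_0$ the right side is at most $2K^2x$, and $4K^2x\le\rme^{-\sqrt K/5}$ for large $K$. Reducing $\gamma$ only reduces the error. This proves the global bound in Theorem \ref{thm:low}(i).

\subsection{Failure of local recovery}

By Proposition \ref{prop:local}, it suffices to bound the errors from below in the tree process, with arbitrarily many spins at time $0$ observed. On the tree, a gauge transformation makes all bonds positive.

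Join each site $(v,t)$, $t\le0$, to the sites $(j,t-1)$, $j\in\partial v$. The components of this space-time graph are independent, and each contains a node of the tree at most once. We keep only the component of the spin to be estimated, and call its sites at time $-s$ \emph{layer $s$}. Layer $0$ is observed.

For a site in layer $s\ge1$, let $u$ be the posterior mean of its spin given the observations in the branches through its inputs. Let $\alpha$ be the posterior mean given the branches through its outputs. In layer $0$ we define $u$ in the same way and let $\alpha$ be the spin itself. The two sets of data are independent given the spin. The full posterior mean is therefore $m=(u+\alpha)/(1+u\alpha)$, and
\begin{equation}\label{eq:m2}
\E m^2=\E_0\frac{(u+\alpha)^2}{1+u\alpha},
\end{equation}
where $\E_0$ treats $u$ and $\alpha$ as independent. All these messages have symmetric laws. Since output numbers are Poissonian, the message $m$ that a site sends to an output, with the branch of that output removed, has the same law as $m$.

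We reveal the observations in rounds. In round $0$ all messages in layers $s\ge1$ are zero. In each later round, $u$ is computed from the previous $m$ of the inputs. Likewise, $\alpha$ is computed from the previous $\alpha$ of the outputs and the previous $m$ of their other inputs. Every observation is used after finitely many rounds.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $q\in[0,1)$, take $\xi\sim\mathcal N(0,q/(1-q))$ and $\hat u=2\Phi(\xi)-1$. For an independent $\alpha$ with symmetric law $\cC$, define
\begin{equation}\label{eq:QR}
\cQ(q,\cC)=\E\frac{(\hat u+\alpha)^2}{1+\hat u\alpha},\qquad
\cR(q,\cC)=\frac4{1-q}\E\frac{\phi(\xi)^2\alpha^2}{1+\hat u\alpha}.
\end{equation}
The integrands are bounded and continuous. So, for any $q_*<1$, both functions are uniformly continuous in $q\le q_*$ and $\cC$, with the Wasserstein distance on laws.

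Let $\cC_r$ be the law of $\tanh(\pm r+\sqrt rZ)$, with a random sign and $Z$ standard normal. Let $\cC_\infty$ be uniform on $\{-1,1\}$. We abbreviate $\cQ(q,\cC_r)$ to $\cQ(q,r)$, and similarly for $\cR$. The next two lemmas are proved in \ref{app:gauss} and \ref{app:barrier}.

\begin{lemma}\label{lem:gauss}
Fix $q_*<1$. Suppose that the incoming messages $m$ have $\E m^2=q\le q_*$ and that the incoming $\alpha$ have law $\cC$. As $K\to\infty$, the law of the new $u$ approaches that of $\hat u$, and the law of the new $\alpha$ approaches $\cC_{\cR(q,\cC)}$. The convergence is uniform in $p$, in $b\ge1$ and in the incoming laws.
\end{lemma}

\begin{lemma}\label{lem:barrier}
The functions $\cQ(q,r)$ and $\cR(q,r)$ are nondecreasing in both arguments. There are $\epsilon>0$ and nonnegative sequences $(\bar q_s,\bar r_s)_{s\ge1}$, with $\sup_s\bar q_s<1$ and $\sup_s\bar r_s<\infty$, such that for all $s\ge1$
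\begin{equation}\label{eq:super}
\cQ(\bar q_{s+1},\bar r_s)\le\bar q_s-\epsilon,\qquad
\cR(\bar q_s,\bar r_{s-1})\le\bar r_s-\epsilon,
\end{equation}
where $\bar r_0=\infty$.
\end{lemma}

Take $q_*=\sup_s\bar q_s$. Choose $\delta>0$ so that moving $\cC$ by $\delta$ changes $\cQ$ and $\cR$ by at most $\epsilon/2$. We claim that, for large $K$ and $b\ge1$, the following holds in every round and every layer $s\ge1$:
\begin{quote}
$\E m^2\le\bar q_s$, and the law of $\alpha$ is within $\delta$ of $\cC_r$ for some $r\le\bar r_s$.
\end{quote}
This is true in round $0$. Suppose that it is true in one round. By Lemma \ref{lem:gauss}, the new $\alpha$ in layer $s$ has law within $\delta$ of $\cC_r$, with
\[
r\le\cR(\bar q_s,\bar r_{s-1})+\epsilon/2\le\bar r_s .
\]
By (\ref{eq:m2}), the new $m$ then has
\[
\E m^2\le\cQ(\bar q_{s+1},\bar r_s)+\epsilon/2+o_K(1)\le\bar q_s .
\]
The errors are uniform in the round and the layer, so the claim follows by induction.

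The spin $\tau_o$ lies in layer $1$, so its error is at least $1-\bar q_1$. The estimate of $\sigma_o$ from the other spins is the message $u$ in layer $0$. It satisfies
\[
\E u^2\le\cQ(\bar q_1,0)+o_K(1)=\frac2\pi\arcsin\bar q_1+o_K(1)\le\bar q_1+o_K(1).
\]
Both local bounds in Theorem \ref{thm:low} follow, with $a=(1-\bar q_1)/2$.

\subsection{Entropy and effective Hamiltonians}

Increase $K_0$ so that $\rme^{-\sqrt K/10}\le a/16$. For every $\gamma$, Proposition \ref{prop:local} shows that the upper limit of the integrand in (\ref{eq:chain}) is at most its tree value. For $\gamma\le\gamma_0$, part (i) and (\ref{eq:HE}) show that this upper limit is at most $a/16$, while the tree value is at least $a/2$. This proves (iii).

For (iv), choose $R$ with $\limsup_N\E\delta_{o,R}(\nu_N)\le a/16$. Then choose $0<\gamma\le\gamma_0$ so that $B_R(o)\setminus o$ meets $S$ with probability at most $a/16$. The chain rule for relative entropy gives
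\begin{equation}\label{eq:KL}
\E D(\pi_N\|\nu_N)\ge\E[-\ln\nu_N(\sigma_S|\sigma_{\setminus S})]-H(\sigma_S|\sigma_{\setminus S}).
\end{equation}
By subadditivity and (i), the last entropy is at most $\gamma Na/16+o(N)$.

Factorize $\nu_N(\sigma_S|\sigma_{\setminus S})$ into successive conditional probabilities of single spins. Let $g_i$ be the $\nu_N$-probability of $\sigma_i$ given $\sigma_{B_R(i)\setminus i}$, with all spins outside the ball set to $+1$. If $B_R(i)\cap S=\{i\}$, the factor for $i$ is within $\delta_{i,R}$ of $g_i$. Its negative logarithm is then at least $1-g_i-\delta_{i,R}$.

Now $4(1-g_i)^2$ is the squared error of a local estimate of $\sigma_i$. Hence $\E(1-g_o)\ge a/4-o(1)$ by (i). The first term on the right of (\ref{eq:KL}) is therefore at least $\gamma N(a/4-a/16-a/16)-o(N)$. We conclude that $\E D(\pi_N\|\nu_N)\ge\gamma Na/16-o(N)$. This completes the proof of Theorem \ref{thm:low}. \done

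\section{Discussion}

For the degree distributions considered here, the complete solution of the local dynamics does not determine the character of the steady state. The local limit is the paramagnetic tree process at all temperatures. At low temperature, however, no quasilocal Gibbs measure approximates the stationary distribution to within $o(N)$ in relative entropy. Symmetric graphs behave differently, since Peretto's Hamiltonian is exact for them at every temperature. Part (ii) of Theorem \ref{thm:low} also gives a precise form to the irreversibility of the model. The next value of a spin is predicted by its inputs, whereas its previous value is accurately recovered only from data at unbounded distance.

Several questions remain open. The constants $K_0$ and $b_0$ are not explicit, and we have not shown that a single temperature separates the two regimes. The lower bound in (iv) depends on the rate at which $\nu_N$ becomes local, and we do not know whether it can be made uniform. Odd degrees are needed in our proof, because vanishing local fields would inject entropy even at zero temperature. It would be interesting to treat small degrees, sequential updates and partial symmetry, and to know whether any efficient algorithm attains the global errors in (i) and (ii).

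\appendix

\section{The local limit of the stationary state\label{app:local}}

Run two copies of the chain from the same configuration, drawn from $\pi_N$, with independent noise. Given the disorder, their mean overlap at time $t$ is
\[
Q_N(t)=\frac1N\sum_j\E\,m_j(t)^2,\qquad m_j(t)=\E[\sigma_j(t)|\sigma(0)].
\]
By stationarity and Jensen's inequality it is nonincreasing in $t$. We shall show that every subsequence of sizes has a further subsequence along which, almost surely,
\begin{equation}\label{eq:cesaro}
\lim_{L\to\infty}\limsup_{N\to\infty}\frac1L\sum_{t=1}^LQ_N(t)=0 .
\end{equation}

This implies Proposition \ref{prop:local}. Indeed, suppose that $B_{2R+1+t}(o)$ is a tree, and condition on $\sigma(-R-1-t)$. The relevant spins $j$ at time $-R-1$ are then independent, and their means are distributed as the $m_j(t)$. Their total variation distance from unbiased spins is at most the sum of the absolute means. Ball sizes have bounded second moments, so (\ref{eq:cesaro}) and the Cauchy--Schwarz inequality make this sum small on average.

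\paragraph{A counting inequality.}
The following inequality is a relative of the entropy inequalities for random regular graphs \cite{Bowen,BS}. Write $y_i(t)\in\{-1,1\}^2$ for the state of the two copies at node $i$, and $w$ for its one-node transition kernel. The \emph{star} of $i$ consists of its list of bonds $J$, its own trajectory $y_0$, and the trajectories $y_1,\ldots,y_k$ of its inputs. For a law $\Lambda$ on stars, let $\lambda$ be the law of $y_0$ and $\Lambda^{\rm in}$ the law of $(J,y_1,\ldots,y_k)$. Let $\lambda^\otimes$ be the law under which $J$ has its prior distribution and the inputs are independent with law $\lambda$.

\begin{lemma}\label{lem:count}
Along a subsequence, almost every sequence of graphs has the following property. Start the two copies from any product law $\bigotimes_i\mu_i$, which may depend on the graph. Suppose that, along a further subsequence, the expected empirical law of stars on the time interval $[0,T]$ tends to $\Lambda$, and $N^{-1}\sum_iH(\mu_i)\to\eta$. Then
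\[
D(\Lambda^{\rm in}\|\lambda^\otimes)\le H_\lambda(y(0)|y[1,T])-\eta .
\]
\end{lemma}

\pf Take a function $g$ of $(J,y_1,\ldots,y_k)$ and a positive probability kernel $\kappa(y(0)|y[1,T])$, both with rational values. Put $\psi(\lambda)=\ln\int\rme^g\rmd\lambda^\otimes$. For a labelling $y$ of the nodes by trajectories, with empirical law $\lambda_y$, let $w_i$ be the product of the $T$ transition probabilities at $i$. Let $\kappa_i$ and $g_i$ be the values of $\kappa$ and $g$ at $i$, and define
\[
Z=\sum_y\prod_i\kappa_iw_i\,\rme^{g_i-\psi(\lambda_y)} .
\]

Suppose first that inputs are drawn with replacement from all nodes, with independent bonds. The average of $w_i\rme^{g_i-\psi(\lambda_y)}$ is then a probability distribution for $y_i[1,T]$ that depends only on $\lambda_y$. So each empirical law contributes at most $1$ to $\E Z$, and $\E Z$ is polynomial in $N$. Our ensemble has density at most ${\rm const}\cdot2^{n_2}$ with respect to this one, where the number $n_2$ of reciprocated links has bounded mean. Hence $Z\le\rme^{\sqrt N}$ with probability tending to one.

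Along a subsequence, this bound holds eventually, almost surely, for each of the countably many $(T,g,\kappa)$. We may also assume that the graphs are locally tree-like, and that their out-degrees are at most $\ln N$ and have bounded mean square. The empirical law of stars then concentrates, uniformly in the $\mu_i$, because only $o(N^2)$ pairs of stars depend on common randomness. Jensen's inequality with respect to the law $\prod_i\mu_iw_i$ gives
\[
0\ge\limsup_N\frac{\ln Z}N\ge\int\ln\kappa\,\rmd\lambda+\eta+\int g\,\rmd\Lambda-\psi(\lambda).
\]
Optimize over $\kappa$ and $g$. \done

Fix such a sequence of graphs, and suppose that (\ref{eq:cesaro}) fails along some $L\to\infty$ and $N\to\infty$. Move the origin of time to a uniformly random point of $\{1,\ldots,L\}$. Along a subsequence, the empirical law of stars converges in distribution to a random law $\Lambda$ on stars with two-sided trajectories. The distribution of $\Lambda$ is invariant under time shifts.

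By Skorokhod's representation and concentration, almost every $\Lambda$ is, on each finite time interval, a limit as in Lemma \ref{lem:count} with deterministic initial states. This has two consequences. First, $D(\Lambda^{\rm in}\|\lambda^\otimes)\le\ln4$ on every interval, so $\Lambda^{\rm in}$ is absolutely continuous with respect to $\lambda^\otimes$. Second, given $J$ and the inputs, the states $y_0(t)$ are generated independently by $w$, since the graphs are locally tree-like. We now show that the inputs at a single time are exactly independent.

\paragraph{Predictable parts.}
We use Pinsker's formula (see \cite{Glasner}) in the following form. Let $Y$ be a finite-valued process, jointly stationary with $\Lambda$, and let $y$ be one of its coordinates. Let $\cT$ be the intersection over $n$ of the $\sigma$-fields generated by $\Lambda$ and $Y(>\!n)$. Then
\begin{equation}\label{eq:pinsker}
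I(y(0);\cT\,|\,\Lambda,y(>\!0))=0 .
\end{equation}
Indeed, by stationarity, $n$ times the left side equals $I(y[1,n];\cT|\Lambda,y(>\!n))$. This is at most $I(Y[1,n];Y(>\!n)|\Lambda)=o(n)$.

Let $z_t(y)$ be the limit, as $n\to\infty$, of the law of $y(t)$ given $y(>\!n)$ under $\lambda$. Take for $Y$ the whole star, including $J$. By (\ref{eq:pinsker}), $y_0[t,n]$ is independent of $\cT$ given $\Lambda$ and $y_0(>\!n)$. Letting $n\to\infty$ shows that $z_t(y_0)$ is the law of $y_0(t)$ given $\cT$.

For fixed $\Lambda$, let $\Lambda^0$ be the law in which $J$ and the inputs follow $\lambda^\otimes$, and $y_0$ is generated by $w$. Under $\Lambda^0$ and given $\cT$, the states $y_1(t),\ldots,y_k(t)$ are independent with laws $z_t(y_j)$. The state $y_0(t+1)$ has law $\Psi(J,z_t(y_1),\ldots,z_t(y_k))$, where $\Psi$ averages $w$ over independent inputs.

These statements carry over to $\Lambda$. Let $\varrho_t$ be the density of $\Lambda$ with respect to $\Lambda^0$ for $J$ and the states at times $\ge t$. It is a reverse martingale, with an $L^1$ limit $\varrho_\infty$. For any function $|g_t|\le1$ of these variables,
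\[
\E_\Lambda\big|\E_\Lambda[g_t|\cT]-\E_{\Lambda^0}[g_t|\cT]\big|\le\|\varrho_t-\varrho_\infty\|_1\longrightarrow0\qquad(t\to\infty).
\]
For time translates of a fixed function, the average of the left side over $\Lambda$ is independent of $t$. It therefore vanishes. In particular, almost surely,
\begin{equation}\label{eq:z}
z_{t+1}(y_0)=\Psi(J,z_t(y_1),\ldots,z_t(y_k)).
\end{equation}

\paragraph{Restarting the chain.}
Given $(\Lambda,y)$, draw states $y'(t)$ independently from $z_t(y)$, and let $\lambda'$ be the law of $y'$ given $\Lambda$. Apply (\ref{eq:pinsker}) to $Y=(y,y')$ and its coordinate $y'$. Every $z_t$ is measurable with respect to the tail, so
\begin{equation}\label{eq:slack}
H(y'(0)|\Lambda,y'(>\!0))=\E H(z_0).
\end{equation}

Fix $\Lambda$ and $T$, and take labellings $(y_i)$ of the graphs whose empirical star laws converge to $\Lambda$. Approximate $z_0,\ldots,z_T$ in $L^1(\lambda)$ by functions $\tilde z_t$ of finitely many coordinates. Restart the chain from $\mu_i=\tilde z_0(y_i)$.

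At tree-like nodes the marginals evolve under $\Psi$. By (\ref{eq:z}) they stay close on average to $\tilde z_t(y_i)$ for $t\le T$. Here we use that $\Psi$ is Lipschitz and that the out-degrees have bounded mean square. At such nodes, the states at different times are independent, and so are the trajectories of different inputs.

Letting the approximation improve, we obtain a limit as in Lemma \ref{lem:count}. Its central trajectory has law $\lambda'$, its inputs are the $y'_j$, and $\eta=\E_\lambda H(z_0)$. By (\ref{eq:slack}), the bound of the lemma, averaged over $\Lambda$, tends to zero as $T\to\infty$. Hence $J,y'_1(0),\ldots,y'_k(0)$ follow the product law. By conditional independence given $\cT$, they have the same law as $J,y_1(0),\ldots,y_k(0)$. Also, $y'(0)$ has the same law as $y(0)$.

Let $q(t)$ be the overlap of the two copies under $\lambda$. The independence just proved, and the symmetry of the bonds, give $q(1)=\Gamma(q(0))$. By (\ref{eq:Gamma}), $\E|q(1)|\le(\sum_nw_n)\E|q(0)|$. Stationarity forces $q(0)=0$. But $\E q(0)$ is the limit of the time averages in (\ref{eq:cesaro}), a contradiction. \done

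\section{Gaussian approximation of the messages\label{app:gauss}}

We prove Lemma \ref{lem:gauss}. By compactness, it suffices to treat sequences along which $q$ and $\cC$ converge. All estimates below are uniform in $k\ge K$.

Given their messages, the input spins are independent with means $m_j$. Their sum has variance $V=\sum_j(1-m_j^2)$. We have $V/k\to1-q$ in probability, and $V\ge k(1-q_*)/2$ except with probability exponentially small in $k$. Moreover, $\sum_jm_j/\sqrt V$ converges in law to $\xi$. On the scale $\sqrt k$, $f$ tends to the sign function, uniformly in $b\ge1$. The central limit theorem gives the statement about $u$.

Now consider one output, of in-degree $k$ and with message $\alpha$. Let $X$ be the sum of its other $k-1$ input spins, and define $V$ for this sum. Given their messages, put
\[
u'=\frac12\E[f(X+1)+f(X-1)],\qquad d=\frac12\E[f(X+1)-f(X-1)].
\]
Let $\E_0$ treat $\alpha$ and these messages as independent. If the spin to be estimated equals $x$, the data in this branch have density $1+\alpha(u'+xd)$ with respect to $\E_0$. The posterior mean from the branch is thus $\theta=\alpha d/(1+\alpha u')$, and
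\begin{equation}\label{eq:theta}
k\,\E\theta^2=\E_0\frac{kd^2\alpha^2}{1+\alpha u'} .
\end{equation}

The sum $X$ is even. The weights $[f(x+1)-f(x-1)]/2$ on the even integers sum to one, and are tight uniformly in $b\ge1$. The local limit theorem for sums of independent signs therefore gives, in law,
\[
(u',\sqrt kd)\longrightarrow\Big(\hat u,\frac{2\phi(\xi)}{\sqrt{1-q}}\Big).
\]

To pass to the limit in (\ref{eq:theta}), we bound its integrand. The characteristic function of $X$ has modulus at most $\exp(-\frac12V\sin^2t)$. Fourier inversion gives $|P(X=x+2)-P(X=x)|\le C/V$, with $C$ absolute. Summing by parts, the nonnegative sequences $g(x)=1\pm\E f(X+x)$, $x$ odd, have second differences at most $M=2C/V$ in modulus.

Their first difference between $-1$ and $1$ has modulus $2d$. In the decreasing direction, it keeps modulus at least $d$ for $\lfloor d/M\rfloor$ further steps. Nonnegativity therefore requires $g(1)+g(-1)\ge d^2/M$, which gives
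\[
d^2\le4C(1-|u'|)/V .
\]
So the integrand in (\ref{eq:theta}) is bounded when $V\ge k(1-q_*)/2$. It is always at most $k$, because $|u'|+d\le1$. It follows that $k\E\theta^2\to r:=\cR(q,\cC)$. Since $\theta\to0$ in probability under $\E_0$, we also have $k\E[\theta^2;|\theta|>\delta]\to0$ for every $\delta>0$.

Outputs of in-degree $k$ occur with Poisson intensity $kp(k)$. Given that the spin is $x$, the values $\theta$ thus form a Poisson process of intensity $(1+x\theta)n(\rmd\theta)$. The measure $n$ is symmetric, $\int\theta^2\rmd n\to r$, and $\int_{|\theta|>\delta}\theta^2\rmd n\to0$. By Lindeberg's theorem, $\sum\tanh^{-1}\theta$ converges to $\mathcal N(xr,r)$. The new $\alpha$ is the hyperbolic tangent of this sum. \done

\section{Construction of the barrier\label{app:barrier}}

We prove Lemma \ref{lem:barrier} by minimizing a tilted version of the multi-layer potential \cite{Manoel,Gabrie}. The minimizer is a pinned front, as in the Frenkel--Kontorova chain \cite{Aubry}.

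\paragraph{The scalar channel.}
Let $\omega$ be a standard Brownian motion, $x={\rm sgn}\,\omega_1$, and $y=\sqrt rx+Z$ with $Z$ independent standard normal. For $r=\infty$ take $y=x$. Put $I(q,r)=I(x;y|\omega_q)$ and $H(q)=I(q,\infty)$.

By (\ref{eq:QR}), $1-\cQ(q,r)$ is the error in estimating $x$ from $(y,\omega_q)$. Also, $\cR(q,r)$ is the Fisher information of $(y,\omega_q)$ about a shift added to $\omega_1$ inside the sign. Data processing shows that both $\cQ$ and $\cR$ are nondecreasing in $q$.

Let $e(u,r)$ be the error in estimating from $y$ a sign with prior mean $u$. It is strictly decreasing in $r$ for $|u|<1$, and
\[
\cQ=1-\E\,e(\hat u,r),\qquad
\cR=\frac4{1-q}\E\Big[\phi(\xi)^2\,\frac{1-\hat u^2-e(\hat u,r)}{(1-\hat u^2)^2}\Big].
\]
So both functions are strictly increasing in $r$.

The relation between information and error \cite{GSV} gives the first identity below. It\^o's formula for the entropy of $y$ given $\omega_q$ gives the second, which also holds for $r=\infty$:
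\begin{equation}
\partial_rI=\frac12(1-\cQ),\qquad\partial_qI=-\frac12\cR .
\end{equation}
Differentiating the Gaussian integrals in (\ref{eq:QR}) shows that $\cQ$ and $\cR$ are $C^1$ on $[0,1)\times[0,\infty)$. We have $\cQ(q,0)=\frac2\pi\arcsin q$ and $\cR(q,0)=0$. At the origin,
\begin{equation}\label{eq:origin}
\partial_q\cQ=\partial_r\cR=2/\pi,\qquad\partial_r\cQ=1,\qquad\partial_q\cR=0 .
\end{equation}

\paragraph{The potential.}
For $q,q'\in[0,1)$ define
\[
W(q,q')=\max_{r\ge0}\big[I(q',r)-\textstyle\frac12r(1-q)\big]\ge0 .
\]
The maximizer $r(q,q')$ is unique. It is zero if $q\le\cQ(q',0)$, and solves $\cQ(q',r)=q$ otherwise. Hence $W$ is $C^1$, with $\partial_qW=r/2$ and $\partial_{q'}W=-\cR(q',r)/2$. Moreover, $W(0,0)=0$, and $W(q,q)>0$ for $q>0$ because $\frac2\pi\arcsin q<q$.

The Bhattacharyya bound gives $H(q')-I(q',r)\le H(x|y)\le\rme^{-r/2}$. Choosing $r=-2\ln(1-v)$, we obtain
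\begin{equation}\label{eq:Wv}
W(v,q')\ge H(q')-(1-v)[1-\ln(1-v)].
\end{equation}
On the other hand $H(v)\ge{\rm const}\sqrt{1-v}$, from the event $|\xi|\le1$. We may therefore fix $v<1$ such that
\[
2\kappa:=H(v)-(1-v)[1-\ln(1-v)]>0 .
\]
Over sequences $(q_s)_{s\ge1}$ in $[0,v]$ that tend to zero, consider
\[
U=H(q_1)-\kappa q_1+\sum_{s\ge1}W(q_s,q_{s+1}).
\]

\paragraph{A minimizer exists and has $q_1<v$.}
Any sequence can be made nonincreasing without increasing $U$. If $q_1>0$, let $j$ be the last index with $q_j\ge q_1$, and delete the terms $2,\ldots,j$. This costs nothing, since $W\ge0$ and $W(q_1,q_{j+1})\le W(q_j,q_{j+1})$. Repeat from the next term, and continue with zeros once a zero is reached.

Take a pointwise limit of nonincreasing sequences whose values of $U$ approach the infimum. By Fatou's lemma, its value is at most the infimum. Its limit $q_\infty$ therefore has $W(q_\infty,q_\infty)=0$, so $q_\infty=0$ and the sequence is a minimizer. If $q_1=v$, then by (\ref{eq:Wv}) deleting the first term would lower $U$ by
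\[
H(v)+W(v,q_2)-H(q_2)-\kappa(v-q_2)\ge\kappa>0 .
\]
Hence $q_s\le q_1<v$ for all $s$.

Put $r_s=r(q_s,q_{s+1})$. Every coordinate of the minimizer can be increased, so $\partial U/\partial q_s\ge0$. This reads
\[
r_1\ge\cR(q_1,\infty)+2\kappa,\qquad r_s\ge\cR(q_s,r_{s-1})\quad(s\ge2).
\]
By induction all $r_s$ are positive, and so $\cQ(q_{s+1},r_s)=q_s$. Since $\cQ(0,r_s)\le q_s$, we also have $r_s\to0$.

\paragraph{Uniformly strict inequalities.}
Put $r'_0=\infty$, and choose successively $r'_s$ with $\cR(q_s,r'_{s-1})<r'_s<r_s$. This is possible for $s=1$ because $\kappa>0$, and afterwards because $\cR$ increases strictly in $r$. Then $\cQ(q_{s+1},r'_s)<q_s$ as well.

By (\ref{eq:origin}), there is a square at the origin in which $\partial_q\cQ,\partial_r\cR\le0.65$, $\partial_r\cQ\le1.1$ and $\partial_q\cR\le0.05$. Choose $n$ so that $q_s$ and $r'_s$ are below half its side for all $s\ge n$. Define $(\bar q_s,\bar r_s)=(q_s,r'_s)$ for $s\le n$, and $(\bar q_s,\bar r_s)=(q_s+4\delta,r'_s+\delta)$ for $s>n$.

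For small $\delta>0$, the two inequalities in (\ref{eq:super}) hold for all $s>n$, with margins $0.3\delta$ and $0.15\delta$. The finitely many inequalities with $s\le n$ remain strict. This gives a common margin $\epsilon>0$. \done

\end{document}
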